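# Replay Limits What History Can Resolve: Minimax Rates for Causal Bounds under Selector Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the selector that assigned generated treatments is lost, the DRIFT framework bounds their causal effect from $n$ historical traces and $B$ replays of the current selector. Its minimax rate $n^{-1}+B^{-1}$ is proved for a two-parameter family with one context. We determine the minimax squared Hausdorff risk for the sharp causal interval over the whole model with $J$ contexts, for all $n$, $B$ and $J$, with no regularity conditions. If replays may depend on the log and on earlier replays, the risk is of order

$$1\wedge\left\{\frac{J}{n\log(e+\min\{J,B,BJ/n\})}+\frac{\log(e+\min\{J,B\})}{B}\right\}.$$

The two sources of error do not add: the replay budget limits how much bias can be removed from the historical sample. If replay is independent of the log, as in DRIFT, the order is $1\wedge\{J/(n\log(e+J))+J/B\}$. Both rates are attained by finite-sample outer confidence sets. Under the first design, these sets replay only logged contexts and need no population replay band.

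## 1 Introduction

How many replays of the current selector does it take to make full use of an old log? Suppose a support assistant drafted two replies to each ticket, showed one at random, and recorded the customer's satisfaction. Its selection probabilities were not saved, and the selector has since been updated. The analyst can rerun the new selector and assumes that its log-odds are within $\Gamma$ of the old ones. The effect of showing the more detailed reply then lies in an interval, which depends on both the historical law and the replay probabilities.

Anonymous (2027), cited below as DRIFT, formulates this problem and proves three kinds of guarantee. Its interval is sharp for a marginal weight model (Theorem 4.1 there). A finite-sample set covers that interval, given an independent replay band valid at almost every context (Theorem 5.1). The minimax squared Hausdorff risk is of order $n^{-1}+B^{-1}$ on a class with one context, Bernoulli outcomes, and two parameters near $1/2$ (Theorems 5.2 and D.9).

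On that class the endpoints are smooth functions of two means. In general they have kinks, and the number of contexts may rival or exceed either sample size. We solve the minimax problem for every finite context space. The results are:

1. **The rate on the full model.** We give matching upper and lower bounds, including logarithms, for every $(n,B,J)$. Context frequencies and bounded outcome laws are arbitrary (Theorem 4.1).
2. **An interaction between the samples.** The historical error is $J/\{n\log(e+R)\}$, where $R=\min\{J,B,BJ/n\}$. The joint risk can be far larger than the sum of the two risks that remain when one sample is unlimited (Corollary 4.2).
3. **Optimal certificates without a population band.** Outer confidence sets attain the minimax rate. With replay directed by the log, they can converge when $B$ is a vanishing fraction of $J$, which no independent design allows (Corollaries 4.2 and 4.3).

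Section 2 discusses earlier work. Sections 3 and 4 give the model and the results, and Section 5 explains the interaction. Appendix A contains the proofs.

## 2 Related Work

**Generated treatments and sensitivity analysis.** Athey et al. (2026) identify effects of generated content from logged or reproducible selection probabilities. DRIFT replaces reproducibility by an odds restriction in the style of Tan (2006). Sharp bounds under such restrictions are due to Dorn and Guo (2023) and Dorn et al. (2025). Masten et al. (2025) treat asymmetric propensity limits. Our Proposition 3.1 is their identification theory in the present notation, and we claim no novelty for it.

**Functionals on large alphabets.** Unbiased estimation of a smooth approximant, paired with moment-matching lower bounds, goes back to Lepski et al. (1999); see also Cai and Low (2011) and Wu and Yang (2016). The closest result is that of Jiao et al. (2018). Extending Valiant and Valiant (2011), they obtain the rate $J/(n\log n)$ for the $L_1$ distance when $n\gtrsim J/\log J$ and $\log n\lesssim\log J$. Our rate has this form when replay is unlimited. For the unconfounded average effect with discrete covariates, Zeng et al. (2024) prove a lower bound that Tan and Syrgkanis (2026) attain. None of these problems has a second parameter that must be learned through a limited number of queries.

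**Adaptive nested simulation.** If the historical law is known, our target is a nested expectation. Multilevel methods for such targets are established (Giles, 2008; Giles and Haji-Ali, 2019). Nguyen (2027) proves sharp adaptive costs for families of convex penalties, using a reduction of Lee and Valiant (2021). Section 1.1 of that paper credits two preprints of Dewasurendra with matching bounds at a kink and with sampling knots from the curvature measure. Screening by distance to a kink and multiscale alternatives both come from this literature. Our Lemma A.2 and Appendix A.7 give the finite-$J$ versions needed here. Our contribution is the joint problem, and above all the term involving $R$.

## 3 The Sharp Interval and Two Replay Designs

This section defines the target and writes its endpoints as sums over contexts (Proposition 3.1).

Fix $\Gamma>0$ and $\eta\in(0,1/2)$. Put $\Lambda=e^\Gamma$, $\mathcal Q=[\eta,1-\eta]$, and $\rho(q)=(1-q)/q$. A trace $(Y,D,Z)\in[0,1]\times\{0,1\}\times[J]$ records the outcome, the displayed candidate, and the context. The history consists of $n$ iid traces from $P$. A replay at context $j$ returns a fresh $\mathrm{Bernoulli}(q_j)$ variable, where $q\in\mathcal Q^J$ is unknown.

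A *completion* of $(P,q)$ is a law of $(Z,U,Y(0),Y(1),D)$, with potential outcomes in $[0,1]$, under which $(Y(D),D,Z)\sim P$ and

$$\mathbb P\{D=1\mid Z,U,Y(0),Y(1)\}=p(Z,U),\qquad |\operatorname{logit}p(Z,U)-\operatorname{logit}q_Z|\le\Gamma .$$

Let $\mathcal P_J$ be the set of all pairs that have a completion. The target $\mathcal I(P,q)$ is the set of values of $\mathbb E\{Y(1)-Y(0)\}$ over completions.

Write $a_j=P(Z=j,D=1)$ and $b_j=P(Z=j,D=0)$. Membership in $\mathcal P_J$ is equivalent to

$$\Lambda^{-1}\rho(q_j)\,a_j\le b_j\le\Lambda\rho(q_j)\,a_j\quad\text{for all }j. \tag{1}$$

Necessity follows by averaging over $U$, and sufficiency by taking $U$ constant.

The marginal weights of DRIFT, with every context balanced, are the functions $w_a(Y,Z)$ satisfying

$$\frac{w_1-1}{\rho(q_Z)},\ \ (w_0-1)\rho(q_Z)\in[\Lambda^{-1},\Lambda],\qquad \mathbb E[\mathbf 1(D=a)w_a\mid Z]=1 .$$

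Let $\underline\mu_a$ and $\overline\mu_a$ be the extreme values of $\mathbb E[\mathbf 1(D=a)w_aY]$. Define

$$x_j(t)=\big(P(Z=j,D=1,Y>t),\ P(Z=j,D=1,Y\le t),\ b_j\big),$$

$$g(s,f,b;q)=s+\min\{\Lambda\rho(q)s,\ b-\Lambda^{-1}\rho(q)f\}.$$

**Proposition 3.1 (Sharp latent interval).** *For $(P,q)\in\mathcal P_J$, we have $\mathcal I(P,q)=[\underline\mu_1-\overline\mu_0,\ \overline\mu_1-\underline\mu_0]$ and*

$$\overline\mu_1=\sum_{j=1}^J\int_0^1g(x_j(t);q_j)\,dt. \tag{2}$$

*Replacing $Y$ by $1-Y$ in (2) gives $1-\underline\mu_1$. Replacing $(D,q)$ by $(1-D,1-q)$ gives the endpoints of arm $0$.*

Thus the fully balanced DRIFT interval is exactly the set of compatible causal effects. The minimum in $g$ creates a kink whose location depends on both $P$ and $q$.

A *procedure* may be randomized, makes at most $B$ replays on every run, and returns a compact interval $\widehat{\mathcal I}$. It is *targeted* if it may choose each replay context using the history and earlier replays. It is *independent* if its replay stage does not use the history. Independent procedures may still be sequential, and they include the fixed designs of DRIFT. Loss is measured by the Hausdorff distance $d_H$, which is the larger of the two endpoint errors.

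## 4 Minimax Rates and Finite-Sample Certificates

The main theorem gives the rate under each design. Its corollaries describe when the interval can be learned and how tightly it can be certified.

Write $\operatorname{Log}x=\log(e+x)$ and $R=\min\{J,B,BJ/n\}$. Set

$$\psi_{\rm tar}=1\wedge\left\{\frac{J}{n\operatorname{Log}R}+\frac{\operatorname{Log}(J\wedge B)}{B}\right\},\qquad \psi_{\rm ind}=1\wedge\left\{\frac{J}{n\operatorname{Log}J}+\frac JB\right\}.$$

**Theorem 4.1 (Two-sample minimax rates on the full model).** *There are constants $c,C>0$, depending only on $(\Gamma,\eta)$, such that the following hold for all integers $n,B,J\ge1$. Take $\psi=\psi_{\rm tar}$ for the targeted design and $\psi=\psi_{\rm ind}$ for the independent design.*

*(i) Some procedure of the given design satisfies*
$$\sup_{\mathcal P_J}\mathbb E\,d_H^2\{\widehat{\mathcal I},\mathcal I(P,q)\}\le C\psi .$$
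*The targeted procedure replays only contexts that occur in the log.*

*(ii) Every procedure of the given design satisfies*
$$\sup_{\mathcal P_J}\mathbb P\big[d_H\{\widehat{\mathcal I},\mathcal I(P,q)\}\ge c\sqrt\psi\big]\ge\tfrac14 .$$
*This holds already for binary outcomes with $P(D=1\mid Z)=1/2$.*

*In particular, the minimax expected squared Hausdorff risk is of order $\psi$.*

For bounded $J$, both rates are of order $n^{-1}+B^{-1}$. The rate in DRIFT therefore extends to all bounded outcome laws, including those with nonregular endpoints. When $J$ grows, the targeted rate has several regimes. For $n\ge J$ they are:

| Replay budget | Order of $\psi_{\rm tar}$ |
|---|---|
| $B\le n/J$ | $\operatorname{Log}(J\wedge B)/B$ |
| $n/J\le B\le n$ | $J/\{n\operatorname{Log}(BJ/n)\}+\operatorname{Log}(J\wedge B)/B$ |
| $B\ge n$ | $J/(n\operatorname{Log}J)$ |

**Corollary 4.2 (Consistency and nonadditivity).** *Along any sequence of triples $(n,B,J)$, uniformly consistent estimation of $\mathcal I(P,q)$ is possible*

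- *with targeted replay if and only if $B\to\infty$ and $J=o\{n\operatorname{Log}(J\wedge B)\}$;*
- *with independent replay if and only if $J=o(B)$ and $J=o(n\operatorname{Log}J)$.*

*If $n=J\to\infty$ and $B=\lceil\log^2J\rceil$, the targeted minimax risk is of order $1/\log\log J$. It falls to order $1/\log J$ if only $B$ is made unlimited, and to order $\log\log J/\log^2J$ if only $n$ is made unlimited.*

Consequently, no expression of the form $f_1(n,J)+f_2(B,J)$ with $f_1,f_2\ge0$ describes the targeted risk up to constants.

**Corollary 4.3 (Rate-optimal outer sets).** *Fix either design and $\alpha\in(0,1/8]$. Widen the interval in Theorem 4.1(i) by $\sqrt{C\psi/\alpha}$ at each end, and call the result $\mathcal C$. Uniformly over $\mathcal P_J$,*

$$\mathbb P\{\mathcal I\subseteq\mathcal C\}\ge1-\alpha,\qquad \mathbb E(|\mathcal C|-|\mathcal I|)_+\le4\sqrt{C\psi/\alpha}.$$

*Every procedure of the same design with this uniform coverage has worst-case expected excess length $\mathbb E(|\mathcal C|-|\mathcal I|)_+\ge c\sqrt\psi/8$.*

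The certificate in DRIFT uses independent replay, so it cannot converge uniformly to the sharp interval unless $B/J\to\infty$. The targeted certificate has no such requirement.

## 5 Why the Two Samples Interact

Removing bias from the historical estimate makes the replay problem noisier. The upper bound balances these two effects, and the lower bound shows that the tradeoff is unavoidable.

Suppose first that $q$ is known. Plugging empirical frequencies into (2) leaves a squared bias of order up to $J/n$. We smooth $g$ on the square-root scale and estimate the smoothed function without bias. For a parameter $K$, this reduces the squared bias to order $J/(nK)$ whenever that quantity is below one. The cost is a correction term whose size is inflated by $e^{CK}$. The same formula serves rare and frequent contexts, and its bounds are uniform in $q$ (Lemma A.1).

Since $q$ is unknown, the correction must itself be evaluated by replay. Resolving one $q_j$ to the precision of the history takes about $1\vee(n/J)$ replays. Only about $R$ contexts can be resolved, so $e^{CK}$ must stay below a power of $R$. This gives $K\asymp\operatorname{Log}R$. The uncorrected plug-in term has bounded total curvature in $q$, and a multilevel scheme evaluates it.

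**Proposition 5.1 (Replay limits debiasing).** *For every targeted procedure, there is a pair in $\mathcal P_J$ at which the upper endpoint is missed by at least $c\{1\wedge J/(n\operatorname{Log}R)\}^{1/2}$ with probability at least $1/4$.*

The proof uses two priors with the same law of $P$ and the same law of $q$. They differ only in how historical parameters are paired with replay probabilities. An analyst could search a long log for the rare contexts whose counts reveal the pairing, and spend all replays there. To exclude this, we make the relevant likelihood ratio close to one at *every* possible count (Lemma A.4).

## 6 Discussion and Conclusion

With many contexts, historical traces and replays are complements. A long log does not deliver its full precision without enough replay, and the replay should be chosen after the log is read. Doing so lowers the pure replay error from $J/B$ to $\operatorname{Log}(J\wedge B)/B$.

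The theorem concerns rates. Its constants are not optimized and are not uniform as $\Gamma\to0$, where the kink disappears. We have not treated unsaturated calibration bases or historical audits, and we make no claim about numerical performance at moderate sample sizes.

## A Proofs of the Main Results

Constants $c,C$ depend only on $(\Gamma,\eta)$ and may change between lines. We write $\gamma=J/n$, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\|\nu\|$ for the total variation of a signed measure. Suprema and Lipschitz constants in $q$ are taken over $\mathcal Q$. Other auxiliary symbols are local to each proof.

The function $g$ is positively homogeneous in $x\in\mathbb R_+^3$ and satisfies

$$|g(x;q)-g(x';q)|\le C|x-x'|_1,\qquad |g(x;q)-g(x;q')|\le C|x|_1|q-q'|. \tag{3}$$

### A.1 Identification

*Proof of Proposition 3.1.* Given a completion, put $w_1=\mathbb E[1/p\mid D=1,Y,Z]$ and $w_0=\mathbb E[1/(1-p)\mid D=0,Y,Z]$. By iterated expectation, these weights are feasible and reproduce the two potential-outcome means.

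Conversely, take feasible weights and condition on a context $j$ of positive mass. Put $e=P(D=1\mid Z=j)$, $r_0=\rho(q_j)/\Lambda$, and $r_1=\Lambda\rho(q_j)$. The weight limits allow us to attach a random label $U\in\{0,1\}$ to each trace so that

$$w_1=1+\mathbb E[r_U\mid D=1,Y],\qquad w_0=1+\mathbb E[1/r_U\mid D=0,Y].$$

Let $\alpha_u=\mathbb P(D=1,U=u)$ and $\beta_u=\mathbb P(D=0,U=u)$. By balance, both $(\alpha_u)$ and $(\beta_u/r_u)$ solve the nonsingular system

$$y_0+y_1=e,\qquad r_0y_0+r_1y_1=1-e .$$

Hence $\beta_u=r_u\alpha_u$, which says that $\mathbb P(D=1\mid U=u)=1/(1+r_u)$.

Given $U=u$, now draw $D,Y(0),Y(1)$ independently. Give $D$ this probability, and give $Y(a)$ the law of $Y$ conditional on $(D,U)=(a,u)$. This is a completion, and $\mathbb EY(1)=\mathbb E[D(1+r_U)Y]=\mathbb E[Dw_1Y]$. The same holds for arm $0$. Thus every feasible pair of weights is realized by a completion.

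For (2), write $w_1=1+r$, so that $\mathbb E[Dr\mathbf 1(Z=j)]=b_j$. With $x_j(t)=(s,f,b_j)$, the limits on $r$ give

$$\mathbb E[Dr\mathbf 1(Z=j,Y>t)]\le\min\{\Lambda\rho(q_j)s,\ b_j-\rho(q_j)f/\Lambda\}.$$

By (1), there is a balanced $r$ that equals $r_1$ above some threshold $y_*$, equals $r_0$ below it, and takes an intermediate value at it. This weight attains the first bound for $t\ge y_*$ and the second for $t<y_*$. Adding $s$ and integrating in $t$ proves (2), with attainment. The other endpoints follow by symmetry, and convexity of the weight classes fills in the interval. □

### A.2 Debiasing uniformly in the replay probability

**Lemma A.1 (Square-root smoothing).** *For every real $K\ge1$ there is a function $\widehat g_K:\mathbb N_0^3\times\mathcal Q\to\mathbb R$ with $\widehat g_K(0;\cdot)=0$ and the following properties. If $X$ has independent Poisson coordinates with mean vector $\lambda$, and $m=|\lambda|_1$, then*

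$$\sup_q|\mathbb E\widehat g_K(X;q)-g(\lambda;q)|\le C\big(\sqrt{m/K}+1/K\big), \tag{4}$$

$$\Big\|\sup_q|\widehat g_K(X;q)-g(\lambda;q)|\Big\|_2\le e^{CK}\sqrt{1+m},\qquad \|\operatorname{Lip}\widehat g_K(X;\cdot)\|_2\le e^{CK}(1+m). \tag{5}$$

*The plug-in $g(X;q)$ satisfies (5) with right sides $C\sqrt m$ and $C(1+m)$.*

*Proof.* The last sentence follows from (3). For the rest, we first treat one Poisson variable $X$ with scalar mean $\lambda=u^2$, $u\ge0$.

Let $w$ be the probability density proportional to $\{\sin(\sqrt Kz)/(\sqrt Kz)\}^4$. It is even and entire, its second moment is at most $C/K$, and

$$|w(z)|\le C\sqrt K\,e^{4\sqrt K|\operatorname{Im}z|}(1+|z|)^{-4},\qquad z\in\mathbb C. \tag{6}$$

For real $v$, the function $f_v(\lambda)=\tfrac12\{w(v-\sqrt\lambda)+w(v+\sqrt\lambda)\}$ is entire in $\lambda$, because it is even in $\sqrt\lambda$. Define $\kappa_k(v)$ by

$$e^\lambda f_v(\lambda)=\sum_{k\ge0}\kappa_k(v)\lambda^k/k!.$$

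Then $\mathbb E\kappa_X(v)=f_v(\lambda)$.

Let $\Xi$ be a standard complex Gaussian, so that $\mathbb E|\Xi|^{2r}=r!$. Write the principal square root of $u^2+u\Xi$ as $u+\zeta$. Its real part is nonnegative, so $|\zeta|=u|\Xi|/|2u+\zeta|\le|\Xi|$ when $u>0$. Also $\zeta=0$ when $u=0$. By (6),

$$|f_v(\lambda+u\Xi)|\le C\sqrt K\,e^{4\sqrt K|\Xi|}(1+|\Xi|)^4\big(1+\big||v|-u\big|\big)^{-4}. \tag{7}$$

We next use the classical identity

$$\mathbb E\kappa_X(v)^2=\sum_{r\ge0}\frac{\lambda^rf_v^{(r)}(\lambda)^2}{r!}=\mathbb E|f_v(\lambda+u\Xi)|^2. \tag{8}$$

The second equality is Parseval's identity on circles, and (7) shows that the sum is finite. The first is trivial for $\lambda=0$. For $\lambda>0$, define the Charlier polynomials by $e^{-\lambda z}(1+z)^k=\sum_rC_r(k)z^r/r!$. This generating function shows that they are orthogonal under $\mathrm{Poi}(\lambda)$, with squared norms $r!\lambda^r$, and have means $(\lambda'-\lambda)^r$ under $\mathrm{Poi}(\lambda')$. The series $\sum_rf_v^{(r)}(\lambda)C_r/r!$ therefore converges in $L^2(\mathrm{Poi}(\lambda))$. Poisson likelihood ratios are square integrable, so its mean under every $\mathrm{Poi}(\lambda')$ is $f_v(\lambda')$. By uniqueness of power series it equals $k\mapsto\kappa_k(v)$, which proves (8).

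Combining (7) and (8),

$$\|\kappa_X(v)\|_2\le e^{CK}\big(1+\big||v|-u\big|\big)^{-4}. \tag{9}$$

In particular $\int(1+v^2)|\kappa_k(v)|\,dv<\infty$ for each $k$. Fubini's theorem gives $\mathbb E\int\kappa_X(v)\,dv=1$ for every $\lambda$. Hence $\int\kappa_k=1$ for every $k$.

Return to three coordinates, put $u_i=\sqrt{\lambda_i}$, and define

$$\widetilde g(X;q)=\int_{\mathbb R^3}g(v_1^2,v_2^2,v_3^2;q)\prod_{i=1}^3\kappa_{X_i}(v_i)\,dv .$$

Its mean is the expectation of $g$ at the vector with coordinates $(u_i+W_i)^2$, where the $W_i$ are iid with density $w$. Since $\mathbb E|(u_i+W_i)^2-u_i^2|\le C(u_i/\sqrt K+1/K)$, (3) gives (4) for $\widetilde g$.

Each kernel integrates to one. So (3), Minkowski's inequality and independence bound the two left sides of (5) for $\widetilde g$ by

$$C\int\sum_i|v_i^2-u_i^2|\prod_l\|\kappa_{X_l}(v_l)\|_2\,dv\qquad\text{and}\qquad C\int\sum_iv_i^2\prod_l\|\kappa_{X_l}(v_l)\|_2\,dv .$$

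Now apply (9) and $|v^2-u^2|\le2u\big||v|-u\big|+(|v|-u)^2$ to obtain (5) for $\widetilde g$.

Finally set $\widehat g_K=\widetilde g-\widetilde g(0;\cdot)$. The bounds at $\lambda=0$ show that the subtracted function has supremum at most $C/K$ and Lipschitz constant at most $e^{CK}$. Thus (4) and (5) persist. □

### A.3 Replay for functions of bounded curvature

The next lemma combines Wald's sequential test with multilevel telescoping. See Section 2 for its precedents.

**Lemma A.2 (Mixtures of hinges).** *Let $\nu$ be a known finite signed measure on $[J]\times[0,1]$. Some procedure makes at most $CB$ replays on every run, all at contexts charged by $|\nu|$, and estimates $\int(q_j-y)_+\,\nu(dj,dy)$ with mean squared error at most $C\|\nu\|^2\operatorname{Log}(J\wedge B)/B$.*

*Proof.* Assume $\|\nu\|=1$. Put

$$d=J\wedge B,\qquad h_0=\sqrt{d/B},\qquad L=\lceil\log_2(2d)\rceil\le d,\qquad A=\max\{2,\log L\}.$$

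Then $Le^{-A}\le1$ and $A^4\le CL$.

*Step 1: remove a linear part.* If $J\ge B$, set $x(j,y)=q_j-y$.

If $J<B$, obtain a pilot mean $\widetilde q_j$ from $\lceil B/J\rceil$ replays at each charged context. Set $x=q_j-y$ for $y\ge\widetilde q_j$, and $x=y-q_j$ otherwise. Then

$$(q_j-y)_+=x_++(q_j-y)\mathbf 1(y<\widetilde q_j),\qquad x_+\le|q_j-\widetilde q_j| .$$

Let $\omega_j=|\nu|(\{j\}\times[0,1])$. Using $\lceil B\omega_j\rceil$ fresh replays at context $j$, we estimate the integral of the linear term without bias and with variance at most $1/B$. This step costs at most $4B$ replays.

In both cases it remains to estimate $T=\int x_+\,d\nu$, and $V=h_0^{-2}\int x_+^2\,d|\nu|$ satisfies $\mathbb EV\le1$. Condition on the pilot. For given $(j,y)$, each replay yields a variable $\xi$ with mean $x$, taking values in a subinterval of $[-1,1]$ of length one.

*Step 2: a sequential test.* For $h\in(0,1]$, let $W_t=\sum_{i\le t}(\xi_i-h)$. Stop at the first time $\tau$ at which $W_t\le-1/h$, or $W_t\ge A/h$, or $t=\lceil A^2/h^2\rceil$. Return $S=\mathbf 1(W_\tau\ge A/h)$. Always $\tau\le2A^2/h^2$. With $z=x/h$, we claim

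$$\begin{aligned}z\le\tfrac12:&\qquad\mathbb P(S=1)\le e^{-A-|z|},&& h^2\,\mathbb E\tau\le6;\\ z\ge2:&\qquad\mathbb P(S=0)\le2e^{-z},&& h^2\,\mathbb E\tau\le4A/z.\end{aligned} \tag{10}$$

The time bounds follow from Wald's identity $(z-1)h\,\mathbb E\tau=\mathbb EW_\tau$ and from $-3/h\le W_\tau\le2A/h$.

By Hoeffding's lemma, $\exp\{-8(z-1)hW_t\}$ is a supermartingale. For $z\le1/2$, the upper barrier is therefore reached with probability at most $e^{-8(1-z)A}$, and $1-z\ge(1+|z|)/3$. For $z\ge2$, the lower barrier is reached with probability at most $e^{-8(z-1)}$. At the time limit, $\mathbb EW_t\ge2A/h$, so Hoeffding's inequality bounds the probability of timing out by $e^{-A^2(z-1)^2/2}$. Each of these two bounds is at most $e^{-z}$. This proves (10), which in turn gives

$$|x\,\mathbb P(S=1)-x_+|\le2h\quad\text{for all }x. \tag{11}$$

*Step 3: telescope.* Let $h_k=2^{-k}h_0$ and $z_k=x/h_k$. Let $k_*$ be the largest $k\ge0$ with $h_k^2\ge L/B$. Then $k_*+1\le L$ and $h_{k_*}^2<4L/B$.

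One repetition at level $k$ draws $(j,y)\sim|\nu|$. On fresh replays it computes tests $S_k,S_{k-1}$ at scales $h_k,h_{k-1}$, with $S_{-1}=0$. It also computes the mean $\bar\xi$ of $\lceil h_k^{-2}\rceil$ further draws. It returns

$$\Delta_k=\frac{d\nu}{d|\nu|}(j,y)\,(S_k-S_{k-1})\,\bar\xi .$$

For $k\le k_*$, let $\bar\Delta_k$ average $N_k=\lceil Bh_k^2/L\rceil\le2Bh_k^2/L$ independent repetitions. By (11), the bias $\beta_k=|\sum_{i\le k}\mathbb E\bar\Delta_i-T|$ is at most $2h_k$. For the empty sum, $\beta_{-1}\le h_0\sqrt V$.

Given $(j,y)$, we have $\mathbb E\Delta_k^2\le h_k^2(1+z_k^2)\,\mathbb P(S_k\ne S_{k-1})$. For $k\ge1$, (10) bounds this probability by $2e^{-A-|z_k|/2}$ when $z_k\le1/2$, and by $4e^{-z_k/2}$ when $z_k\ge4$. At most three levels fall between these ranges. At level zero, $(1+z_0^2)\mathbb P(S_0=1)\le C\{1+(z_0)_+^2\}$. Since $z_k$ doubles at each level and $Le^{-A}\le1$,

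$$\sum_{k\le k_*}\operatorname{Var}\bar\Delta_k\le\frac LB\sum_{k\le k_*}h_k^{-2}\,\mathbb E\Delta_k^2\le C(1+V)\frac LB. \tag{12}$$

*Step 4: enforce the budget.* Let $\tau_k$ be the duration of a test at scale $h_k$. For each $(j,y)$, (10) gives $\sum_{k\le k_*}h_k^2\,\mathbb E\tau_k\le6L+4A^2+4A\le CL$. The expected cost of all levels is therefore at most $C_1B$ for a constant $C_1$.

Run the levels in increasing order and stop before exceeding $(C_1+1)B$ replays. Return $\sum_{k\le\kappa}\bar\Delta_k$, where $\kappa\ge-1$ is the last completed level.

A repetition at level $i$ costs at most $CA^2h_i^{-2}$. Applying Chebyshev's inequality to the cost of the uncapped run through level $k$ gives

$$\mathbb P(\kappa<k)\le\frac{C}{B^2}\sum_{i\le k}N_iA^4h_i^{-4}\le\frac{CA^4}{LBh_k^2}.$$

Hence

$$\mathbb E\beta_\kappa^2\le\beta_{k_*}^2+\sum_{k=0}^{k_*}\beta_{k-1}^2\,\mathbb P(\kappa<k)\le C(1+V)\frac LB .$$

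The remaining error is at most $\max_k|\sum_{i\le k}(\bar\Delta_i-\mathbb E\bar\Delta_i)|$, computed on the uncapped run. Doob's inequality bounds its second moment by four times (12). Averaging over the pilot finishes the proof. □

### A.4 Upper bounds

*Proof of Theorem 4.1(i).* We make three reductions.

First, it suffices to estimate $\overline\mu_1$. The other arm endpoints follow by symmetry, and sorting two estimated effect endpoints cannot increase their maximum error.

Second, we may spend a constant multiple of $B$ replays. Dividing $B$ by a constant changes either rate by at most a constant factor, and for bounded $B$ the rates are bounded below. We may also assume $\psi<1$, since otherwise a constant estimate suffices.

Third, we may use $N\sim\mathrm{Poi}(\bar n)$ traces, where $\bar n=n/2$. Clip the estimate to $[0,1]$ and return $0$ if $N>n$. That event has probability at most $2/n\le C\psi$.

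Let $X_j(t)$ be the vector of counts of the three events defining $x_j(t)$. Its coordinates are independent Poisson variables with total mean $m_j=\bar nP(Z=j)$, and different contexts are independent. For $q'\in\mathcal Q$ define

$$F_j(q')=\frac1{\bar n}\int_0^1\widehat g_K(X_j(t);q')\,dt,\qquad G_j(q')=\frac1{\bar n}\int_0^1g(X_j(t);q')\,dt,\qquad H_j=F_j-G_j .$$

All three vanish at contexts absent from the log.

For any vector $q'\in\mathcal Q^J$, let $\mu(q')$ be the right side of (2) evaluated at $q'$. Sum the biases (4) using $\sum_j\sqrt{m_j}\le\sqrt{J\bar n}$, and sum the variances using (5). This gives

$$\mathbb E\Big\{\sum_jF_j(q'_j)-\mu(q')\Big\}^2\le C\Big(\frac\gamma K+\frac{\gamma^2}{K^2}\Big)+e^{CK}\frac{\gamma(1+\gamma)}J. \tag{13}$$

*Independent replay.* Here $B>J$ and $\gamma<\operatorname{Log}J$. Replay each context $\lfloor B/J\rfloor$ times, and clip the means to $\mathcal Q$ to obtain $\widehat q$. By (3),

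$$\|\mu(\widehat q)-\mu(q)\|_2\le C\sum_jP(Z=j)\,\|\widehat q_j-q_j\|_2\le C\sqrt{J/B}.$$

Return $\sum_jF_j(\widehat q_j)$ with $K=\max\{1,c\operatorname{Log}J\}$, where $c$ is small enough that the factor $e^{CK}$ in (13) is $O(J^{1/4})$. Applying (13) conditionally on $\widehat q$ bounds the risk by $C\psi_{\rm ind}$.

*Targeted replay: the plug-in term.* Here $\gamma<\operatorname{Log}R$. Let $N_j$ be the number of traces in context $j$. As a function of $\rho(q')$, $G_j$ is concave, with slopes bounded in absolute value by $\Lambda N_j/\bar n$. Its right derivative in $q'$ is thus a product of two bounded monotone functions, with supremum and variation at most $CN_j/\bar n$. Consequently

$$G_j(q')=G_j(\eta)+\int(q'-y)_+\,\nu_j(dy),\qquad \sum_j\|\nu_j\|\le CN/\bar n,$$

where the signed measures $\nu_j$ are determined by the history. Apply Lemma A.2 conditionally on the history. Since $\mathbb E(N/\bar n)^2\le3$, it estimates $\sum_jG_j(q_j)$ with mean squared error at most $C\operatorname{Log}(J\wedge B)/B$.

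If $R<1$, return this estimate. The last sentence of Lemma A.1 gives $\mathbb E\{\sum_jG_j(q_j)-\overline\mu_1\}^2\le C\gamma$, and $\operatorname{Log}R<2$. So the risk is at most $C\psi_{\rm tar}$.

*Targeted replay: the correction.* Suppose $R\ge1$. Put $S_0=\sum_j\|H_j\|_\infty$ and $S_1=\sum_j\operatorname{Lip}H_j$. Lemma A.1 and the Cauchy–Schwarz inequality give

$$\mathbb ES_0^2\le e^{CK}\gamma(1+\gamma),\qquad\mathbb ES_1^2\le e^{CK}(1+\gamma)^2 .$$

Let $M=\lfloor\sqrt R\rfloor$ and $r=\lfloor B/M\rfloor$. Because $R\le B(1\wedge\gamma)$,

$$1/M\le2/\sqrt R,\qquad 1/r\le2\sqrt R/B\le2(1\wedge\gamma)/\sqrt R .$$

If $S_0=0$, the correction is zero. Otherwise repeat the following $M$ times. Draw $j$ with probability $\|H_j\|_\infty/S_0$, replay it $r$ times, clip the mean to obtain $\widehat q\in\mathcal Q$, and record $S_0H_j(\widehat q)/\|H_j\|_\infty$.

Given the history, the average of these records estimates $\sum_jH_j(q_j)$ with variance at most $S_0^2/M$ and bias at most $S_1/\sqrt r$. Since $(1+\gamma)(1\wedge\gamma)\le2\gamma$, its mean squared error is at most

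$$e^{CK}\gamma(1+\gamma)/\sqrt R. \tag{14}$$

Add this average to the estimate of the plug-in term. Choose $K=\max\{1,c\operatorname{Log}R\}$ so that the factors $e^{CK}$ in (13) and (14) are $O(R^{1/4})$. As $J\ge\sqrt R$ and $\gamma<\operatorname{Log}R$, both (13) and (14) are at most $C\gamma/\operatorname{Log}R$. The total risk is at most $C\psi_{\rm tar}$. □

### A.5 A hard family and elementary lower bounds

All lower bounds concern the upper endpoint $\theta$ of $\mathcal I(P,q)$. A *transcript* consists of the history, the procedure's randomness, and its replays.

**Lemma A.3 (Two priors).** *Consider two priors, and numbers $\theta_0,\theta_1$ at distance $s>0$ with $\mathbb E_i(\theta-\theta_i)^2\le s^2/256$ for $i=0,1$. Suppose the two laws of a procedure's transcript are within $1/4$ in total variation. Then $\mathbb P(|\widehat\theta-\theta|\ge s/4)\ge1/4$ at some parameter.*

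*Proof.* The test that picks the $\theta_i$ nearer to $\widehat\theta$ errs with probability at least $3/8$ under one of the priors. On an error, $|\widehat\theta-\theta_i|\ge s/2$. By Markov's inequality, $|\theta-\theta_i|>s/4$ has probability at most $1/16$. □

By Pinsker's inequality, the total variation condition holds once the Kullback–Leibler (KL) divergence is below a small constant.

In every context, let $P(D=1\mid Z=j)=1/2$. Let $Y=0$ when $D=0$, and $Y\sim\mathrm{Bernoulli}(t_j)$ when $D=1$. Put $t_0=1/(1+\Lambda)$ and $\omega=\Lambda-\Lambda^{-1}$. Proposition 3.1 gives $\theta=\sum_jP(Z=j)\Phi(t_j,q_j)$, where

$$\Phi(t,q)=\tfrac12\{1+\Lambda\rho(q)\}t-\tfrac12\big(\rho(q)\{1+\omega(t-t_0)\}-1\big)_+ . \tag{15}$$

Choose $h_*\in(0,1/2]$ such that $|2q-1|\le h_*$ implies $q\in\mathcal Q$ and $\rho(q)\in(\Lambda^{-1},\Lambda)$. By (1), all pairs built from such values lie in $\mathcal P_J$.

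Three two-point bounds follow by putting all historical mass on one context.

- **Historical noise.** Take $q\equiv1/2$ and compare $t=t_0$ with $t=t_0+c/\sqrt n$. The slope of $\Phi$ in $t$ is at least $1/2$, and the KL divergence is at most $Cc^2$. Lemma A.3 applies with $s^2\asymp1/n$.
- **Replay noise.** Take $t=t_0$ and compare $q_j=1/2$ with $q_j=1/2+c/\sqrt B$. For $q\ge1/2$, $\Phi(t_0,q)=\{1+\Lambda\rho(q)\}t_0/2$. The chain rule bounds the KL divergence by $Cc^2$, so $s^2\asymp1/B$.
- **Independent replay.** When $q\equiv1/2$, some context receives at most $B/J$ replays in expectation. This context does not depend on $P$. Put all mass there, take $t=t_0$, and raise its $q_j$ by $c(1\wedge\sqrt{J/B})$. The divergence from the first law to the second is again at most $Cc^2$, so $s^2\asymp1\wedge(J/B)$.

### A.6 The interaction lower bound

Write $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$.

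**Lemma A.4 (A perturbation hidden at every count).** *There is an absolute constant $C_0\ge1$ with the following property. For every integer $K\ge1$ and every $m\ge C_0/K$, there are a number $0<\Delta\le2\sqrt{K^3m}$, a signed measure $\sigma$, and a probability measure $\bar\nu\ge|\sigma|$, both on $[0,\infty)$, such that:*

*(a) $\sigma$ is supported on $|\lambda-m|\le\Delta$, $\bar\nu$ is supported on $|\lambda-m|\le2\Delta$, and $\int\lambda\,d\bar\nu\le Cm$;*

*(b) $\sigma$ annihilates affine functions, and $|\int(\lambda-m)_+\,d\sigma|\ge c\sqrt{m/K}$;*

*(c) $|\int p_k\,d\sigma|\le e^{-K/4}\int p_k\,d\bar\nu$ for every $k\ge0$.*

*Proof.* Give $[-\pi,\pi]$ the measure $d\phi/2\pi$, and let

$$\mathsf F(\phi)=\frac{\sin^2(K\phi/2)}{\sin^2(\phi/2)}=\sum_{|l|<K}(K-|l|)e^{il\phi}.$$

Then $\int\mathsf F=K$ and $\int\mathsf F^2=K(2K^2+1)/3$. The Jackson kernel $\mathsf J=\mathsf F^2/\int\mathsf F^2$ has nonnegative Fourier coefficients. It satisfies $\mathsf J(0)\ge K$ and $\int\sin^2(\phi/2)\,\mathsf J\le2/K^2$. Moreover,

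$$\mathsf J(\phi)\cos(3K\phi)=\sum_{K<l<5K}\alpha_l\cos(l\phi),\qquad\alpha_l\ge0,\qquad\sum_l\alpha_l=\mathsf J(0).$$

Let $\sigma_0$ be the image of this signed density under $x=\sin(\phi/2)$. It annihilates polynomials of degree at most $2K$: odd powers vanish by symmetry, and even powers have frequencies at most $K$. Since $\int|\sin(\phi/2)|\cos(l\phi)=-2/\{\pi(4l^2-1)\}$,

$$\|\sigma_0\|\le1,\qquad\int x^2\,d|\sigma_0|\le\frac2{K^2},\qquad\Big|\int|x|\,d\sigma_0\Big|\ge\frac1{50\pi K}. \tag{16}$$

Put $u=\sqrt m$, $v=\sqrt K/10$ and $\Delta=2uv+v^2$. As $mK\ge1$, we have $\Delta\le2\sqrt{K^3m}\le2K^2m$. Let $\sigma$ be the image of $\sigma_0/4$ under $\lambda=(u+vx)^2$. It has the stated support and annihilates polynomials of degree at most $K$.

The quantity $|\lambda-m|$ differs from $2uv|x|$ by at most $v^2x^2$. So (16) gives

$$\Big|\int(\lambda-m)_+\,d\sigma\Big|=\frac12\Big|\int|\lambda-m|\,d\sigma\Big|\ge\frac18\Big(\frac{2uv}{50\pi K}-\frac{2v^2}{K^2}\Big)\ge c\sqrt{m/K}$$

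once $mK\ge C_0$ with $C_0$ large. This proves (b).

Let $z$ be uniform on the complex circle $|z-m|=2\Delta$, and let $\nu_*$ be the law of $|z|$. By Cauchy's formula, the $r$th Taylor coefficient of $p_k$ at $m$ has modulus at most $(2\Delta)^{-r}\,\mathbb E|p_k(z)|$. Only terms with $r>K$ survive integration against $\sigma$. Hence

$$\Big|\int p_k\,d\sigma\Big|\le\tfrac14\,2^{-K}\,\mathbb E|p_k(z)|=\tfrac14\,2^{-K}\,\mathbb E\big[e^{|z|-\operatorname{Re}z}p_k(|z|)\big].$$

On the circle, $|z|-\operatorname{Re}z\le\min\{2\Delta^2/m,\,4\Delta\}$; the first bound follows from $|z|\le(|z|^2+m^2)/(2m)$. If $v\le u$, then $\Delta\le3uv$. Otherwise $\Delta\le3v^2$. In both cases the minimum is at most $18v^2=0.18K$. Therefore

$$\Big|\int p_k\,d\sigma\Big|\le\tfrac14e^{-K/2}\int p_k\,d\nu_* .$$

Define $\bar\nu$ as $|\sigma|+\frac14e^{-K/4}\nu_*$ plus an atom at $m$ that brings the total mass to one. This gives (c) and the support claim. Finally, $\int\lambda\,d|\sigma|\le2m+4v^2/K^2\le Cm$ by (16), and $e^{-K/4}(m+2\Delta)\le Cm$. This completes (a). □

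*Proof of Proposition 5.1.* For bounded $J$, the $1/n$ bound of Appendix A.5 suffices. So assume that $J$ exceeds a large constant. Set

$$K=\lceil C_1\operatorname{Log}R\rceil,\qquad m=\max\{400/\gamma,\ C_0/K\},$$

with $C_1$ a large constant chosen below. Take $\sigma,\bar\nu,\Delta$ from Lemma A.4. Put $\varepsilon=e^{-K/4}\le1/2$ and $\delta=1\wedge(\Delta/m)$. Then $\delta^2\le K^3(1\wedge\gamma)$.

*The priors.* Fix a constant $a>0$ with $t_0\pm a\in(0,1)$ and $\omega a\le h_*$. Let $q^+=1/2$, and define $q^-$ by $\rho(q^-)=1/(1+\omega a\delta)$. Both values satisfy $|2q-1|\le h_*$, and $|q^+-q^-|\le\delta$.

Under prior $i\in\{+1,-1\}$, the contexts are drawn independently. In context $j$, draw a fair sign $\chi_j$, set $q_j=q^{\chi_j}$, and draw $\lambda_j\sim\bar\nu+i\chi_j\sigma$. Then put

$$P(Z=j)=\frac{\lambda_j+m}{\sum_l(\lambda_l+m)},\qquad t_j=t(\lambda_j),\qquad t(\lambda)=t_0+a\,\frac{\lambda-m}{\lambda+m}.$$

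Under both priors, the marginal law of $\lambda_j$ is $\bar\nu$.

*Separation.* Let $\varphi(\lambda,q)=(\lambda+m)\Phi(t(\lambda),q)$. Then $\theta=\sum_j\varphi(\lambda_j,q_j)/\sum_j(\lambda_j+m)$. Define $\theta_i=\mathbb E_i\varphi(\lambda_1,q_1)/\mathbb E(\lambda_1+m)\in[0,1]$.

By (15), $\varphi(\cdot,q^+)$ is an affine function minus $\frac12\omega a(\lambda-m)_+$. On the support of $\sigma$ we have $t(\lambda)-t_0\le a\delta$, so $\varphi(\cdot,q^-)$ is affine there. Lemma A.4(a) and (b) give

$$s:=|\theta_{+1}-\theta_{-1}|=\frac{\big|\int\{\varphi(\lambda,q^+)-\varphi(\lambda,q^-)\}\,d\sigma\big|}{\mathbb E(\lambda_1+m)}\ge\frac c{\sqrt{mK}} .$$

Thus $s^2\ge c\{1\wedge(\gamma/\operatorname{Log}R)\}$.

*Concentration.* Under prior $i$, the variables $\varphi(\lambda_j,q_j)-\theta_i(\lambda_j+m)$ are iid and centered. By (3), each lies within $C(\Delta+m\delta)\le C\Delta$ of its value at $(\lambda,q)=(m,1/2)$. The denominator of $\theta$ is at least $Jm$. Hence

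$$\mathbb E_i(\theta-\theta_i)^2\le\frac{C\Delta^2}{Jm^2}\le\frac{CK^4}J\,s^2 .$$

Since $K\le C\operatorname{Log}J$, this is at most $s^2/256$ for large $J$.

*Simulating the history.* In context $j$, generate $N_j\sim\mathrm{Poi}(\lambda_j)$ traces with parameter $t_0+a$. Independently generate $\mathrm{Poi}(m)$ traces with parameter $t_0-a$. Given their total number, the pooled traces in random order are iid from $P$. That number is Poisson with mean at least $400n$, so it is below $n$ with probability at most $1/100$. Run the procedure on the first $n$ traces when they exist. This changes each transcript law by at most $1/100$ in total variation. It therefore suffices to show that the simulated experiment, with all the $N_j$ revealed, has small KL divergence.

*Information.* The counts and traces have the same joint law under the two priors. Given them, the signs are independent, and

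$$\mathbb P_i(\chi_j=+1\mid N_j=k)=\frac{1+i\varepsilon_k}2,\qquad\varepsilon_k=\frac{\int p_k\,d\sigma}{\int p_k\,d\bar\nu}.$$

Lemma A.4(c) gives $|\varepsilon_k|\le\varepsilon$ for every $k$. We bound the divergence in two ways.

First, the replays can be simulated from the signs. By data processing, the divergence is at most $CJ\varepsilon^2$.

Second, condition on any past transcript. The signs remain independent. The past replays at context $j$ add the same amount to the log-odds of $\chi_j$ under both priors. The two posterior log-odds therefore differ by at most $C\varepsilon$, and so do the two posterior probabilities. Whichever context is replayed next, its two predictive success probabilities lie in $\mathcal Q$ and differ by at most $C\varepsilon\delta$. By the chain rule, the divergence is at most $CB\varepsilon^2\delta^2$.

Together these give

$$\mathrm{KL}\le C\varepsilon^2\min\{J,B\delta^2\}\le CK^3e^{-K/2}R .$$

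The constant here does not depend on $C_1$. Taking $C_1$ large makes the bound as small as required, uniformly in $R$. Lemma A.3 completes the proof. □

### A.7 The replay lower bound

We show that Lemma A.3 applies with $s^2\asymp\operatorname{Log}(J\wedge B)/B$. The priors and the splitting of the likelihood follow the multiscale argument in Nguyen (2027, Section 7). We restrict the scales so that the endpoint concentrates with only $J$ contexts.

Let $d=J\wedge B$ and $L=\lfloor\log_4d\rfloor$. For bounded $L$, the $1/B$ bound of Appendix A.5 suffices, so assume that $L$ is large. Take $Z$ uniform, $t_j=t_0$, and $q_j=(1+x_j)/2$. The history then carries no information about $q$. For $1\le k\le L$ put

$$h_k=h_*2^{-k}\sqrt{d/B},\qquad\beta=\frac{c_1}{\sqrt{LB}},\qquad\varepsilon_k=\beta/h_k .$$

Since $h_L\ge h_*/\sqrt B$, we have $\sum_k\varepsilon_k\le1/4$ when the constant $c_1$ is small.

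Under both priors the $x_j$ are iid and symmetric. Prior $0$ gives mass $1/2$ to zero and mass $1/(2L)$ to each pair $\{\pm h_k\}$. Prior $1$ moves a further mass $\varepsilon_k$ from zero to $\{\pm h_k\}$.

*Separation.* Write $\Psi(x)=\Phi(t_0,(1+x)/2)$. By (15) and $\Lambda t_0<1$, for $0<h\le h_*$,

$$\frac{\Psi(h)+\Psi(-h)}2-\Psi(0)=\frac{h(2\Lambda t_0h-1-h)}{2(1-h^2)}\le-\frac h4 .$$

The prior means of $\theta$ therefore differ by $s\ge\beta L/4=(c_1/4)\sqrt{L/B}$. The prior variances are at most $Ch_1^2/J\le C/B$, which is below $s^2/256$ for large $L$.

*One replay stream.* Code the replays at one context as signs, with partial sums $S_t$. Let $\mathbb E_\circ$ denote expectation under fair signs. Relative to that law, the symmetric mixture at $\pm h_k$ has likelihood

$$\ell_k(t)=(1-h_k^2)^{t/2}\cosh(S_t\operatorname{artanh}h_k).$$

The two priors have likelihoods

$$\mathcal L_0=\frac12+\frac1{2L}\sum_k\ell_k,\qquad\mathcal L_1=\mathcal L_0+\sum_k\varepsilon_k(\ell_k-1)\ge\mathcal L_0/2 .$$

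Let $\tau$ be a bounded stopping time, and put $M_t=\max\{\sqrt t,\max_{r\le t}|S_r|\}$. Doob's inequality gives $\mathbb E_\circ M_\tau^2\le5\,\mathbb E_\circ\tau$.

If $h_kM_t\le1$, then $|\ell_k(t)-1|\le Ch_k^2M_t^2$. Summing geometric series gives, at time $\tau$,

$$|\mathcal L_1-\mathcal L_0|\le C\beta M_\tau+\sum_{k:\,h_kM_\tau>1}\varepsilon_k\ell_k .$$

Since $\mathcal L_0\ge1/2$ and $\sum_k\ell_k\le2L\mathcal L_0$, the Cauchy–Schwarz inequality yields

$$\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le C\beta^2M_\tau^2+4L\sum_k\varepsilon_k^2\,\ell_k\,\mathbf 1(h_kM_\tau>1). \tag{17}$$

At the first time that $h_kM_t>1$, we have $h_kM_t\le2$, and hence $\ell_k\le e^4$. Optional stopping of the martingale $\ell_k$ gives

$$\mathbb E_\circ[\ell_k(\tau)\mathbf 1(h_kM_\tau>1)]\le e^4\,\mathbb P_\circ(h_kM_\tau>1).$$

Also $\sum_kh_k^{-2}\mathbf 1(h_kM_\tau>1)\le\frac43M_\tau^2$. So (17) has $\mathbb E_\circ$-expectation at most $CL\beta^2\,\mathbb E_\circ\tau$.

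Now use $-\log y\le1-y+(y-1)^2$ for $y\ge1/2$, together with $\mathbb E_\circ\tau\le2\,\mathbb E_0\tau$. We obtain

$$\mathbb E_0\log\frac{\mathcal L_0(\tau)}{\mathcal L_1(\tau)}\le CL\beta^2\,\mathbb E_0\tau. \tag{18}$$

*All streams.* Give each context its own infinite replay stream. These streams are independent under either prior. Fix the history, the procedure's randomness, and all streams except the $j$th. The number $\tau_j$ of replays at context $j$ is then a stopping time of stream $j$, bounded by $B$.

The likelihood ratio of the transcript is the product of the stream likelihood ratios at the times $\tau_j$. Summing (18) over $j$ bounds the KL divergence by $CL\beta^2B=Cc_1^2$. Choose $c_1$ small and apply Lemma A.3. □

### A.8 Completion of the proofs

*Proof of Theorem 4.1(ii).* For targeted procedures, take the larger of the bounds in Proposition 5.1 and Appendix A.7.

An independent procedure is also targeted, and $R\le J$. So Proposition 5.1 gives it the term $1\wedge J/(n\operatorname{Log}J)$. Appendix A.5 supplies the term $1\wedge(J/B)$.

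Every construction has binary outcomes and $P(D=1\mid Z)=1/2$. □

*Proof of Corollary 4.2.* By Theorem 4.1, uniform consistency is equivalent to $\psi\to0$. The independent case is immediate.

The second term of $\psi_{\rm tar}$ tends to zero exactly when $B\to\infty$. For the first term, note that $(1\wedge\gamma)(J\wedge B)\le R\le J\wedge B$. The upper bound on $R$ gives necessity. For sufficiency, fix $\epsilon>0$. If $\gamma\le\epsilon$, the first term is at most $\epsilon$. Otherwise $\operatorname{Log}R\ge c_\epsilon\operatorname{Log}(J\wedge B)$.

The last two sentences follow by substitution in $\psi_{\rm tar}$, since the constants do not depend on $(n,B,J)$. □

*Proof of Corollary 4.3.* Markov's inequality and Theorem 4.1(i) give the coverage. The excess length is at most $2d_H(\widehat{\mathcal I},\mathcal I)+2\sqrt{C\psi/\alpha}$, which gives the upper bound.

For any procedure with uniform coverage, the constructions for Theorem 4.1(ii) provide a parameter at which $d_H(\mathcal C,\mathcal I)\ge c\sqrt\psi$ with probability at least $1/4$. With probability at least $1/4-\alpha\ge1/8$, this event occurs together with $\mathcal I\subseteq\mathcal C$. The excess length is then at least $c\sqrt\psi$. □
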